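\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}

\title{\LARGE\bf A Short Convergence Proof for Fully Distributed Nash Equilibrium Seeking with High-order Players, Bounded Controls and Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Ye, Ding and Xu on fully distributed Nash equilibrium seeking by high-order integrators with bounded inputs. The hypotheses are theirs: the game is strongly monotone with globally Lipschitz gradients, and the digraph is strongly connected. The whole range $(0,1/2)$ of the design parameter in their analysis is covered. First, a fixed weighted norm of the estimation errors is shown to obey a stable scalar linear inequality, whose forcing is square integrable by the adaptive law itself. Then, one induction on upper limits handles the saturated integrator chains. No matrix Lyapunov inequality, input-to-state stability theorem or Barbalat lemma is needed. Under the same hypotheses, the proof also shows that the additional time-varying gain introduced for directed graphs can be deleted.
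\end{abstract}

\section{Introduction}

In distributed Nash equilibrium seeking, each player estimates the other players' actions by communicating with its neighbors and follows its own gradient at that estimate \cite{YeHu17}. The consensus gain has to dominate constants of the game and the graph that no single player knows. Adaptive gains remove the need for this knowledge, as shown for undirected graphs in \cite{DePersis,YeHu21}. Ye, Ding and Xu \cite{YDX} obtained such a result for strongly connected digraphs and for players that are integrator chains with bounded inputs. Their strategy combines the sum of saturations of \cite{SSY} with an estimator whose integral gain is augmented by a state-dependent term, in the manner of \cite{LiWen,LiSun}.

However, the proof in \cite{YDX}, which is the only proof of that theorem known to us, is lengthy. For the estimator, it uses a diagonal solution of a matrix Lyapunov inequality and a three-part Lyapunov function that contains the gains and is quartic in the errors. The cross terms are absorbed by tuning three interdependent constants. For the players, it uses one induction to leave saturation, a separate input-to-state estimate for the first coordinate, Barbalat's lemma, and a second induction for convergence.

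More elementary tools are available. Sun, Rantzer, Li and Robertsson \cite{Sun} used column diagonal dominance and weighted $1$-norms for linear systems with diagonal adaptive gains. Theirs is the closest method to our treatment of the estimator, which is, however, nonlinear and has a block on which no adaptive gain acts. The fact that a bounded integral gain makes its error square integrable is classical \cite{ByrnesWillems}. A version of it was used for approximate synchronization on digraphs in \cite{Stoorvogel}, by separating bounded from unbounded gains. For saturated chains, treating the coordinates one after another goes back to \cite{Teel92,SSY}, and small-gain reasoning with upper limits was developed in \cite{Teel96}.

This paper builds on these ideas to prove \cite[Theorem 1]{YDX} directly, without invoking any result of the works above. The contributions are as follows.
\begin{enumerate}[i)]
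\item The estimator is reduced to one inequality $\dot V\le-\lambda V+h$, where $V$ is a norm of the errors that does not involve the gains. A change of variable bounds $\int h^2$ before anything is known about the trajectory. Global existence, convergence and boundedness of the gains then follow together.
\item A single induction shows both that a player leaves saturation and that it converges, with all coordinates treated alike.
\item The state-dependent gain is discarded in the first estimate. Hence, under the same assumptions, the strategy also converges with the purely integral gain of \cite{YeHu21}, for which \cite{YDX} requires an undirected graph.
\end{enumerate}

\section{Problem Statement}

The setting is that of \cite{YDX}. Let $\mathcal V=\{1,\dots,N\}$ with $N>1$. Player $i\in\mathcal V$ is an integrator chain of order $m_i>1$,
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i,\qquad y_i=x_{i1},
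\end{equation}
where $A_i\in\mathbb R^{m_i\times m_i}$ has ones on its superdiagonal and zeros elsewhere, and $B_i=[0,\dots,0,1]^T$. Its cost is $f_i(\mathbf y)=f_i(y_i,\mathbf y_{-i})$, where $\mathbf y=[y_1,\dots,y_N]^T$. The goal is to steer $\mathbf y$ to a Nash equilibrium while keeping $|u_i|\le U_i$ for given $U_i>0$.

\begin{Definition}
A point $\mathbf y^*\in\mathbb R^N$ is a Nash equilibrium if $y_i^*$ minimizes $f_i(\cdot,\mathbf y^*_{-i})$ over $\mathbb R$ for every $i\in\mathcal V$.
\end{Definition}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $1$-norm, $\mathbf 1$ is a vector of ones, $e_1=[1,0,\dots,0]^T$ and $a_+=\max\{a,0\}$. Absolute values of vectors and inequalities between vectors are entrywise. Doubly indexed quantities are stacked in lexicographic order. Write $\nabla_if_i=\partial f_i/\partial y_i$ and $F=[\nabla_1f_1,\dots,\nabla_Nf_N]^T$.

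\begin{Assumption}\label{a1}
Each $f_i$ is continuously differentiable, and $\nabla_if_i$ is Lipschitz on $\mathbb R^N$ with some constant $l_i$.
\end{Assumption}

\begin{Assumption}\label{a2}
There is $\omega>0$ such that, for all $\mathbf y,\mathbf y'\in\mathbb R^N$,
\[
(\mathbf y-\mathbf y')^T(F(\mathbf y)-F(\mathbf y'))\ge\omega\|\mathbf y-\mathbf y'\|^2 .
\]
\end{Assumption}

The players communicate over a digraph $\mathcal G$ with weights $a_{ij}\ge0$ and $a_{ii}=0$. Here $a_{ij}>0$ means that there is an edge from $j$ to $i$.

\begin{Assumption}\label{a3}
In $\mathcal G$, each node can be reached from every other node along a directed path.
\end{Assumption}

\begin{Remark}
By Assumption \ref{a2}, $f_i$ is convex in $y_i$, so the Nash equilibria are the zeros of $F$. The map $\mathbf y\mapsto\mathbf y-\epsilon F(\mathbf y)$ has squared Lipschitz constant at most $1-2\epsilon\omega+\epsilon^2\sum_il_i^2$, so it is a contraction for small $\epsilon>0$. Hence there is exactly one equilibrium $\mathbf y^*$, and $F(\mathbf y^*)=0$.
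\end{Remark}

\section{Main Results}

We first recall the strategy of \cite{YDX}, changing only the notation, and then analyze it.

\subsection{Strategy Design}

Player $i$ keeps an estimate $\mathbf z_i=[z_{i1},\dots,z_{iN}]^T$. Put $g_i=\nabla_if_i(\mathbf z_i)$ and $w_i(t)=-\int_0^tg_i\,d\tau$. The estimator is
\begin{equation}\label{est}
\dot w_i=-g_i,\quad
\dot z_{ij}=-(c_{ij}+\rho_{ij})\xi_{ij},\quad
\dot c_{ij}=\xi_{ij}^2,
\end{equation}
where $c_{ij}(0)>0$, $\rho_{ij}=\xi_{ij}^2$ and
\[
\xi_{ij}=\sum\nolimits_{k}a_{ik}(z_{ij}-z_{kj})+a_{ij}(z_{ij}-w_j).
\]

Next, player $i$ chooses $\theta_i>0$ such that
\begin{equation}\label{theta}
\theta_i+\theta_i^2+\dots+\theta_i^{m_i-1}<1,
\end{equation}
and sets $\kappa_i=\prod_{k=1}^{m_i-1}\theta_i^k$. Let $\bar A_i$ have $(k,l)$ entry $\theta_i^{m_i-l+1}$ for $l>k$ and zero otherwise, and let $\bar B_i=\mathbf 1$. The last nonzero entry of $\bar A_i^k\bar B_i$ is in position $m_i-k$, so these vectors form a basis as $k$ runs from $0$ to $m_i-1$. The vectors $A_i^kB_i$ also form a basis. Define a nonsingular matrix $T_i$ by
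\[
T_i\bar A_i^k\bar B_i=A_i^kB_i,\qquad 0\le k<m_i .
\]
Both sides vanish for $k=m_i$, so $T_i\bar A_i=A_iT_i$. Also, $\bar A_i^{m_i-1}\bar B_i=\kappa_ie_1$ and $A_i^{m_i-1}B_i=e_1$. With $x_i=T_i\bar x_i$, it follows that
\begin{equation}\label{transf}
\dot{\bar x}_i=\bar A_i\bar x_i+\bar B_iu_i,\qquad \kappa_iT_ie_1=e_1 .
\end{equation}
The control input is
\begin{equation}\label{ctrl}
u_i=-\sum_{k=1}^{m_i-1}\theta_i^k\phi_i(\bar x_{i(m_i-k+1)})
-\theta_i^{m_i}\phi_i(\bar x_{i1}-\kappa_iw_i),
\end{equation}
where $\phi_i(\sigma)=\operatorname{sign}(\sigma)\min\{|\sigma|,\Delta_i\}$ is the saturation at level $\Delta_i>0$. Any level with $\Delta_i\sum_{k=1}^{m_i}\theta_i^k\le U_i$ gives $|u_i|\le U_i$.

\begin{Remark}
In \cite{YDX}, $\theta_i$ is introduced as a number in $(0,1)$ to be specified later. It is then restricted to $(0,1/2)$ in Lemma 1 of that paper, on which the main theorem rests. Condition \eqref{theta} holds for every $\theta_i\in(0,1/2]$ and every $m_i$, so it includes that range. No novelty is claimed for the slightly larger range; see \cite{Marchand} on the choice of this parameter.
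\end{Remark}

\subsection{Convergence Analysis}

The estimator \eqref{est} does not depend on the states $x_i$, so it can be studied first. Define $H\in\mathbb R^{N^2\times N^2}$ by
\begin{equation}\label{H}
(Hv)_{ij}=\sum\nolimits_ka_{ik}(v_{ij}-v_{kj})+a_{ij}v_{ij}.
\end{equation}
Its off-diagonal entries are nonpositive, and the stacked variables satisfy $\xi=H(\mathbf z-\mathbf 1\otimes\mathbf w)$. Connectivity enters only through the following standard M-matrix fact.

\begin{Lemma}\label{l1}
Under Assumption \ref{a3}, $H$ is nonsingular and all entries of $p^T=\mathbf 1^TH^{-1}$ are positive.
\end{Lemma}
\begin{Proof}
Given in Section \ref{p1}.
\end{Proof}

Since $p^TH=\mathbf 1^T$, each gain damps its own error in the norm $p^T|\xi|$, however unequal the gains are. This leads to the convergence of the estimator.

\begin{Lemma}\label{l2}
Under Assumptions \ref{a1}--\ref{a3}, every solution of \eqref{est} with all $c_{ij}(0)>0$ exists on $[0,\infty)$. Moreover, $\mathbf w\to\mathbf y^*$, $\mathbf z_i\to\mathbf y^*$ and $g_i\to0$ for all $i$, $\xi\to0$, and every $c_{ij}$ has a finite limit.
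\end{Lemma}
\begin{Proof}
Given in Section \ref{p2}.
\end{Proof}

Each player is therefore a saturated chain with a vanishing perturbation, which is the subject of the next lemma.

\begin{Lemma}\label{l3}
Let $m\ge1$, $\theta>0$ and $q=\sum_{k=1}^{m-1}\theta^k<1$. Let $\phi$ be the saturation at level $\Delta>0$, and let $v_1,\dots,v_m$ be continuous functions of time that tend to zero. Then every solution on $[0,\infty)$ of
\begin{equation}\label{chain}
\dot s_k=\sum_{l<k}\theta^ls_l-\sum_{l=1}^m\theta^l\phi(s_l)+v_k,\quad 1\le k\le m,
\end{equation}
tends to zero.
\end{Lemma}
\begin{Proof}
Given in Section \ref{p3}.
\end{Proof}

Together, the lemmas yield \cite[Theorem 1]{YDX}.

\begin{Theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that every $\theta_i>0$ satisfies \eqref{theta}, as is the case for $\theta_i\in(0,1/2]$. For any $x_i(0)$, $\mathbf z_i(0)$ and $c_{ij}(0)>0$, the solution of \eqref{plant}, \eqref{est}, \eqref{ctrl} exists on $[0,\infty)$, and
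\[
\lim_{t\to\infty}\|\mathbf y(t)-\mathbf y^*\|=0 .
\]
All the remaining variables are bounded and convergent. Specifically, $x_i\to y_i^*e_1$; $\mathbf w$ and every $\mathbf z_i$ tend to $\mathbf y^*$; $u_i$, $\xi_{ij}$ and $\rho_{ij}$ tend to zero; and every $c_{ij}$ has a finite limit.
\end{Theorem}
\begin{Proof}
Given in Section \ref{pt}.
\end{Proof}

\section{Discussions on the Presented Results}

The same argument gives the three corollaries of \cite{YDX}, the second in a stronger form.

\subsection{First-order players}

\begin{Corollary}
Theorem \ref{t1} remains true if some or all players have $m_i=1$ and use $u_i=-\phi_i(x_i-w_i)$.
\end{Corollary}
\begin{Proof}
For such a player, $s_1=x_i-w_i$ satisfies $\dot s_1=-\phi_i(s_1)+g_i$. Apply Lemma \ref{l2}, and then Lemma \ref{l3} with $m=1$, $\theta=1$ and $q=0$.
\end{Proof}

\subsection{Purely integral gains on directed graphs}

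With $\rho_{ij}=0$, the estimator \eqref{est} is the node-based law of \cite{YeHu21} with unit adaptation rates. In \cite[Section IV-B]{YDX}, this law is used only on undirected graphs, because its analysis there relies on symmetry. The law itself does not need symmetry.

\begin{Corollary}
Under the hypotheses of Theorem \ref{t1}, its conclusions also hold with $\rho_{ij}=0$, that is, with
\[
\dot z_{ij}=-c_{ij}\xi_{ij},\qquad \dot c_{ij}=\xi_{ij}^2 .
\]
\end{Corollary}
\begin{Proof}
The proof of Lemma \ref{l2} uses only that $\rho_{ij}$ is a nonnegative, locally Lipschitz function of $\xi$. The other arguments do not involve $\rho_{ij}$.
\end{Proof}

\subsection{Without actuator limitation}

\begin{Corollary}
Under Assumptions \ref{a1}--\ref{a3}, if each $\phi_i$ in \eqref{ctrl} is replaced by the identity, then the conclusions of Theorem \ref{t1} hold for all $\theta_i>0$.
\end{Corollary}
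\begin{Proof}
System \eqref{chain} becomes $\dot s_k=-\sum_{l\ge k}\theta^ls_l+v_k$. This is a triangular linear system with eigenvalues $-\theta^k$ and a vanishing input, so its solutions are global and tend to zero. Use this fact in place of Lemma \ref{l3} in Section \ref{pt}.
\end{Proof}

\section{Conclusions}

The convergence theorem of \cite{YDX} has been proved under its original assumptions by two scalar arguments: a linear differential inequality for a weighted norm of the estimation errors, and a contraction of upper limits for each saturated chain. The first argument also shows that, for strongly monotone games with Lipschitz gradients, integral gains alone suffice on strongly connected digraphs.

\section{Appendix}

\subsection{Proof of Lemma \ref{l1}}\label{p1}

We show that $Hv\ge0$ implies $v\ge0$. Suppose that $\min_iv_{ij}<0$ for some $j$. At a minimizing node $i$, every term of \eqref{H} is nonpositive, so every term is zero. Thus $a_{ij}=0$, and each $k$ with $a_{ik}>0$ is also minimizing. By Assumption \ref{a3}, all nodes are minimizing. Then $a_{ij}=0$ for all $i$, so no edge leaves $j$, a contradiction.

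Applied to $\pm v$ with $Hv=0$, the implication shows that $H$ is nonsingular. It also shows that the columns of $H^{-1}$ are nonnegative. Being nonzero, they have positive sums.

\subsection{Proof of Lemma \ref{l2}}\label{p2}

The right side of \eqref{est} is locally Lipschitz in $(\mathbf w,\mathbf z,c)$. We work on the maximal interval of existence. Put $\mathbf r=\mathbf w-\mathbf y^*$ and $K=\operatorname{diag}\{c_{ij}+\rho_{ij}\}$, and note that $c_{ij}+\rho_{ij}\ge c_{ij}>0$. Then
\begin{equation}\label{err}
\dot{\mathbf r}=-\mathbf g,\qquad \dot\xi=-HK\xi+H(\mathbf 1\otimes\mathbf g).
\end{equation}
By Assumption \ref{a1}, $|g_i-\nabla_if_i(\mathbf w)|\le l_i\|\mathbf z_i-\mathbf w\|$ and $|\nabla_if_i(\mathbf w)|\le l_i\|\mathbf r\|$. Since $\mathbf z-\mathbf 1\otimes\mathbf w=H^{-1}\xi$, there is $L>0$, depending only on the $l_i$ and $H$, such that
\begin{equation}\label{lip}
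\begin{aligned}
\|\mathbf g-F(\mathbf w)\|&\le L\|\xi\|_1,\\
p^T|H(\mathbf 1\otimes\mathbf g)|&\le L(\|\mathbf r\|+\|\xi\|_1).
\end{aligned}
\end{equation}

\textbf{Step 1: A scalar inequality.}
The functions $|\xi_{ij}|$ and $\|\mathbf r\|$ are locally Lipschitz in $t$, and the inequalities below hold almost everywhere. At a zero of one of these functions, its derivative is zero whenever it exists. In particular, $\frac d{dt}|\xi_{ij}|=\operatorname{sign}(\xi_{ij})\dot\xi_{ij}$, with $\operatorname{sign}(0)=0$.

The off-diagonal entries of $-HK$ are nonnegative, so \eqref{err} gives
\[
\tfrac d{dt}|\xi|\le-HK|\xi|+|H(\mathbf 1\otimes\mathbf g)|.
\]
Multiply by the positive vector $p^T$ of Lemma \ref{l1}. By $p^TH=\mathbf 1^T$, $\rho_{ij}\ge0$ and \eqref{lip},
\begin{equation}\label{dxi}
\tfrac d{dt}\,p^T|\xi|\le-\sum\nolimits_{i,j}c_{ij}|\xi_{ij}|+L(\|\mathbf r\|+\|\xi\|_1).
\end{equation}
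Assumption \ref{a2} gives $\mathbf r^TF(\mathbf w)\ge\omega\|\mathbf r\|^2$. Hence, by \eqref{err} and \eqref{lip},
\begin{equation}\label{dr}
\tfrac d{dt}\|\mathbf r\|\le-\omega\|\mathbf r\|+L\|\xi\|_1 .
\end{equation}
Set $b=(L+1)/\omega$, $M=1+L+bL$, and
\[
V=p^T|\xi|+b\|\mathbf r\|,\qquad h=\sum\nolimits_{i,j}(M-c_{ij})_+|\xi_{ij}| .
\]
Adding $b$ times \eqref{dr} to \eqref{dxi} yields
\begin{equation}\label{key}
\dot V\le-\|\mathbf r\|-\|\xi\|_1+h\le-\lambda V+h,
\end{equation}
where $1/\lambda$ is the largest of $b$ and the entries $p_{ij}$.

\textbf{Step 2: The forcing is square integrable.}
Since $\xi_{ij}^2=\dot c_{ij}$ and $c_{ij}(0)>0$,
\[
\int_0^t(M-c_{ij})_+^2\,\xi_{ij}^2\,d\tau
=\int_{c_{ij}(0)}^{c_{ij}(t)}(M-\sigma)_+^2\,d\sigma\le\frac{M^3}3 .
\]
As $h$ has $N^2$ terms, the Cauchy--Schwarz inequality gives $\int_0^th^2\,d\tau\le N^4M^3/3$.

\textbf{Step 3: Convergence.}
From \eqref{key} and $2Vh\le\lambda V^2+h^2/\lambda$,
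\begin{equation}\label{sq}
\tfrac d{dt}V^2\le-\lambda V^2+h^2/\lambda .
\end{equation}
Integration gives
\[
V(t)^2+\lambda\int_0^tV^2\,d\tau\le V(0)^2+\frac{N^4M^3}{3\lambda}.
\]
Thus $\mathbf w$ and $\mathbf z$ are bounded. So is each $c_{ij}$, because $0\le\dot c_{ij}\le V^2/p_{ij}^2$. The solution is therefore global, and the monotone gains converge.

By \eqref{sq}, the nonnegative function $V(t)^2+\lambda^{-1}\int_t^\infty h^2\,d\tau$ is nonincreasing. Hence $V^2$ has a limit, which is zero because $V^2$ is integrable. So $\mathbf r\to0$ and $\xi\to0$. Finally, $\mathbf z=\mathbf 1\otimes\mathbf w+H^{-1}\xi\to\mathbf 1\otimes\mathbf y^*$, and therefore $\mathbf g\to F(\mathbf y^*)=0$.

\subsection{Proof of Lemma \ref{l3}}\label{p3}

All upper limits are taken as $t\to\infty$. For a scalar equation $\dot\sigma=-a(\phi(\sigma)-d(t))$ with $a>0$,
\begin{equation}\label{scalar}
\limsup|d|\le\delta<\Delta\ \Longrightarrow\ \limsup|\sigma|\le\delta .
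\end{equation}
Indeed, take any $\varepsilon>0$ with $\delta+2\varepsilon\le\Delta$. For large $t$ we have $|d|\le\delta+\varepsilon$, so $\frac d{dt}|\sigma|\le-a\varepsilon$ whenever $|\sigma|\ge\delta+2\varepsilon$. Hence $|\sigma|\le\delta+2\varepsilon$ from some time on.

Now write \eqref{chain} as $\dot s_k=-\theta^k(\phi(s_k)-d_k)$, where
\[
d_k=\sum_{l<k}\theta^{l-k}\bigl(s_l-\phi(s_l)\bigr)-\sum_{l>k}\theta^{l-k}\phi(s_l)+\theta^{-k}v_k .
\]
Let $\mu=\max_l\limsup|\phi(s_l)|$. Then $\mu\le\Delta$, so $q\mu<\Delta$. We claim that
\begin{equation}\label{claim}
\limsup|s_k|\le q\mu,\qquad k=1,\dots,m .
\end{equation}
Suppose that this holds for all indices $l<k$, which is vacuous for $k=1$. Those $s_l$ are eventually unsaturated, so the first sum in $d_k$ is eventually zero. The coefficients in the second sum add up to at most $q$, and $v_k\to0$. Thus $\limsup|d_k|\le q\mu$, and \eqref{scalar} proves \eqref{claim} for $k$.

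Since $|\phi(s_k)|\le|s_k|$, \eqref{claim} gives $\mu\le q\mu$. Hence $\mu=0$, and \eqref{claim} says that every $s_k$ tends to zero.

\subsection{Proof of Theorem \ref{t1}}\label{pt}

Lemma \ref{l2} gives all the assertions about the estimator. Each $x_i$ exists for all time, since \eqref{plant} is linear and $u_i$ is bounded. Fix $i$ and put $\tilde x=\bar x_i-\kappa_iw_ie_1$. As $\bar A_ie_1=0$, \eqref{transf} gives
\[
\dot{\tilde x}=\bar A_i\tilde x+\bar B_iu_i+\kappa_ig_ie_1 .
\]
Reverse the coordinates by setting $s_k=\tilde x_{m_i-k+1}$. Then \eqref{ctrl} reads $u_i=-\sum_{l=1}^{m_i}\theta_i^l\phi_i(s_l)$, and the equation above is \eqref{chain} with $m=m_i$, $\theta=\theta_i$, $\phi=\phi_i$, $v_m=\kappa_ig_i$ and $v_k=0$ for $k<m$. Since $g_i\to0$, Lemma \ref{l3} gives $\tilde x\to0$, and so $u_i\to0$. By \eqref{transf},
\[
x_i=T_i\tilde x+w_ie_1\to y_i^*e_1 .
\]
In particular, $y_i\to y_i^*$. All variables are continuous on $[0,\infty)$ and convergent, hence bounded.

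\end{document}
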